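# The Posterior of the Planar Autologistic Model at Its Phase Transition, with Consequences for Adaptive Monte Carlo Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-sample theory for likelihoods with intractable normalizing constants says little about phase transitions. We find the limiting posterior of the two-parameter autologistic (Ising) model on an $L\times L$ square with free boundary, at every point of the half-line $\alpha=0$, $\beta\ge\beta_c$. The prior density is assumed bounded, and continuous and positive at the truth. At the critical point, $\alpha$ and $\beta$ are learned at rates $L^{15/8}$ and $L\sqrt{\log L}$ and are asymptotically independent. Neither the posterior nor the maximum likelihood estimator of $\alpha$ has a Gaussian limit. For $\beta>\beta_c$ the limiting posterior is a Gaussian truncated to a half-plane, and equal-tailed credible intervals for $\alpha$ have limiting coverage zero.

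For $\beta>\beta_c$ we also analyze the adaptive Monte Carlo Metropolis-Hastings (AMCMH) algorithm, with initial error and steps of order $1/L$. Its auxiliary Gibbs sampler starts at the data and uses a diverging number of sweeps per sample, at most $\exp(L^{1/7})$. When $L$, then the auxiliary sample sizes, and then the run length tend to infinity, the output approaches the untruncated Gaussian, and its total variation error becomes uniformly distributed on $(0,1)$. A sign restriction on the proposals removes this error.

## The problem

Let $D=\{1,\dots,L\}^2$, $n=L^2$ and $x\in\{-1,1\}^D$. For a nearest-neighbor edge $e=ij$ of $D$ write $x_e=x_ix_j$, and put
$$M=\sum_i x_i,\qquad S=\sum_e x_e,\qquad T=(M,S).$$
The autologistic likelihood is
$$f(x|\theta)=\frac{g(x,\theta)}{\kappa(\theta)},\qquad g(x,\theta)=\exp\{\alpha M+\beta S\},\qquad \theta=(\alpha,\beta). \tag{1}$$

Liang (2011) presented AMCMH as a way to sample the posterior of this model when perfect simulation is too costly. His prior is uniform on $[-1,1]\times[0,1]$. This box meets the half-line
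$$\alpha=0,\qquad \beta\ge\beta_c=\tfrac12\log(1+\sqrt2)\approx0.44,$$
on which the model has its phase transition. His zero-field experiments stop at $\beta=0.4$. We ask what the posterior is on this half-line, and whether the sampler finds it.

- Theorem 1 gives the limits of the posterior and of the maximum likelihood estimator (MLE) at the critical point.
- Theorem 2 gives the limiting posterior on the coexistence line, for every $\beta>\beta_c$.
- Theorem 3 shows that on this line, in the iterated limit described above, AMCMH with Gibbs auxiliary samples approaches the wrong law. It also gives a repair.

*Liang, F. (2011). An adaptive Monte Carlo Metropolis-Hastings algorithm for Bayesian inference of spatial autologistic models. Talk, based on work with Q. Song.*

## Pseudo-likelihood Theory

The pseudo-likelihood estimator of Besag (1974) avoids $\kappa$. For stationary fields, Comets and Janžura (1998) showed that, after studentization, it is asymptotically normal at rate $\sqrt n$ even at a phase transition. Theorem 1 shows that the exact likelihood attains rate $n^{15/16}$ for $\alpha$ at the critical point.

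*Besag, J. (1974). JRSS-B, 36, 192–236. Comets, F. and Janžura, M. (1998). J. Appl. Probab., 35, 608–621.*

## Exact Likelihood Theory

Under weak dependence the MLE is asymptotically normal; see Janžura (1997). Pickard (1976, 1977) treated the zero-field planar model on a torus through its exact solution, including its critical points. Pickard (1979) considered non-zero fields and ferromagnetic states.

For the mean-field Curie-Weiss model, Comets and Gidas (1991) found non-Gaussian limits of the MLE. This is the closest analogue of Theorems 1 and 2. Dereudre and Lavancier (2017) describe the limit law of the MLE for general Gibbs models as an open question.

We know of no earlier determination of the joint posterior of $(\alpha,\beta)$ on the planar half-line. The obstacle is that it involves $\kappa(\alpha,\beta)$ at $\alpha\ne0$, where the model has no exact solution.

*Janžura, M. (1997). Kybernetika, 33, 133–159. Pickard, D.K. (1976, 1977, 1979). Asymptotic inference for an Ising lattice, I–III. J. Appl. Probab., 13; Adv. Appl. Probab., 9; J. Appl. Probab., 16. Comets, F. and Gidas, B. (1991). Ann. Statist., 19, 557–578. Dereudre, D. and Lavancier, F. (2017). Ann. Statist., 45, 744–770.*

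## AMCMH: Algorithm Setting

Haran, Kang and Park (2026) survey samplers for intractable normalizing constants. We study Liang's algorithm with Gaussian random walk proposals.

Fix integers $m,m_0$ and any threshold $\eta\in[0,\infty]$, which may depend on $L$. A *sweep* is $n$ random-scan single-site Gibbs updates. A *batch at $\theta$* consists of $m$ configurations, recorded after every $k$ sweeps at $\theta$. Let $\zeta_0,\zeta_1,\dots$ be independent standard normal vectors, and let $\tilde\theta(x)$ be a pilot value.

Set $\theta_0=\tilde\theta+\zeta_0/L$ and generate a batch at $\theta_0$, starting from $x$. Then iterate:

1. Propose $\vartheta=\theta_t+\zeta_{t+1}/L$.
2. Take the current batch and all stored batches whose parameters lie within $\eta$ of $\vartheta$. From each one, with parameter $\theta'$ say, draw $m_0$ configurations $z$ with replacement, using weights $g(z,\vartheta)/g(z,\theta')$. Let $\widehat R$ be the mean of $g(z,\theta_t)/g(z,\vartheta)$ over all draws.
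3. Accept $\vartheta$ with probability $1\wedge\tilde r$, where $\pi$ is the prior density and
$$\tilde r=\widehat R\,\frac{g(x,\vartheta)\pi(\vartheta)}{g(x,\theta_t)\pi(\theta_t)}.$$
4. On acceptance, generate and store a batch at $\vartheta$. Start it from a member $z$ of the current batch, chosen with weights $g(z,\vartheta)/g(z,\theta_t)$.

The resampling in step 4 is Liang's device for keeping the auxiliary samples at equilibrium.

Let $\sigma=1$ if $M(x)\ge0$, and $\sigma=-1$ otherwise. The *sign-restricted* algorithm replaces the first coordinate $\alpha_0$ of $\theta_0$ by $\sigma|\alpha_0|$ and rejects all proposals with $\sigma\alpha\le0$.

*Haran, M., Kang, B. and Park, J. (2026). Algorithms for models with intractable normalizing functions. arXiv:2603.17460.*

## Assumptions

$(A_1)$ The data follow (1) at $\theta^*=(0,\beta^*)$.

$(A_2)$ The prior density $\pi$ is bounded on $\mathbb R^2$, and is continuous and positive at $\theta^*$.

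$(A_3)$ The sequence $L(\tilde\theta-\theta^*)$ is tight, and $k=k_L\to\infty$ with $k\le\exp(L^{1/7})$.

Condition $(A_3)$ is needed only for the algorithm. It even allows $\tilde\theta=\theta^*$.

Limits are as $L\to\infty$ unless stated otherwise. For measures, $\|\cdot\|$ is total variation distance. The positive constants $c,C$ may change from line to line.

## Facts on the Planar Ising Model

Lattice distances are in the supremum norm, and $B_R(i)$ is the box of radius $R$ about $i$. Let $\phi$ be the random-cluster measure with $q=2$ and $p=1-e^{-2\beta}$. Superscripts $0$ and $1$ denote free and wired boundary conditions, and $\omega_e$ is the indicator that $e$ is open.

We use the Edwards-Sokal coupling, planar duality, monotonicity in $p$ and in boundary conditions, and the FKG, Griffiths and GHS inequalities. In particular,
$$\phi(\omega_e)=p(1+Ex_e)/2.$$
We also use four deeper results.

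**(F1)** There is $\tau\in(0,1)$ such that, for $|\beta-\beta_c|\le c/R$, $1\le r\le R/2$ and $e$ incident to $0$,
$$\phi^1_{B_R}(0\leftrightarrow\partial B_R)\le CR^{-1/8},\qquad \phi^1_{B_R}(\omega_e)-\phi^0_{B_R}(\omega_e)\le C/R,$$
$$\phi^1_{B_R}(B_r\leftrightarrow\partial B_R)\le\min\{C(r/R)^\tau,\,1-c\}.$$
At $\beta_c$ see Duminil-Copin, Hongler and Nolin (2011) and Hongler and Smirnov (2013). The bounds are stable below the characteristic length (Duminil-Copin and Manolescu, 2022), which is at least $c/|\beta-\beta_c|$ (Duminil-Copin, Garban and Pete, 2014).

**(F2)** On the $L\times L$ torus at $(0,\beta_c)$, $(S-ES)/s_L\Rightarrow N(0,1)$, where $s_L^2=(8/\pi)L^2\log L$. See Pickard (1977), and Ferdinand and Fisher (1969) for the constant.

**(F3)** On $D$ at $(0,\beta_c)$, $L^{-15/8}M$ converges in law to a symmetric variable $\Phi$. For positive constants $c_1,c_2$,
$$\log P(\Phi>t)\sim-c_1t^{16},\qquad K(a):=\log Ee^{a\Phi}\sim c_2|a|^{16/15}$$
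as $t,|a|\to\infty$ (Camia, Garban and Newman, 2015, 2016).

**(F4)** For $\beta<\beta_c$, $\phi^1_{B_R}(0\leftrightarrow\partial B_R)\le e^{-cR}$ (Duminil-Copin, Raoufi and Tassion, 2019). Onsager's limit of $E_\beta S/n$ is analytic for $\beta\neq\beta_c$.

*Duminil-Copin, H., Hongler, C. and Nolin, P. (2011). Comm. Pure Appl. Math., 64. Hongler, C. and Smirnov, S. (2013). Acta Math., 211. Duminil-Copin, H. and Manolescu, I. (2022). Forum Math. Pi, 10. Duminil-Copin, H., Garban, C. and Pete, G. (2014). Comm. Math. Phys., 326. Ferdinand, A.E. and Fisher, M.E. (1969). Phys. Rev., 185. Camia, F., Garban, C. and Newman, C.M. (2015, 2016). Planar Ising magnetization field I, II. Ann. Probab., 43; Ann. Inst. H. Poincaré Probab. Statist., 52. Duminil-Copin, H., Raoufi, A. and Tassion, V. (2019). Ann. Math., 189. Onsager, L. (1944). Phys. Rev., 65.*

## From Laplace Transforms to Posteriors

**Lemma 1.** Let $W_L\Rightarrow W$ in $\mathbb R^2$. Suppose that for every $A$ the four events $\{\pm W^{(1)}>A,\ \pm W^{(2)}>A\}$ have positive probability. Put $K_L(u)=\log Ee^{u\cdot W_L}$. Then for each $A$ and all large $L$,
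$$e^{u\cdot w-K_L(u)}\le C_Ae^{-|u|}\qquad(u\in\mathbb R^2,\ |w|\le A).$$

*Proof.* Take the event with threshold $A+1$ whose signs match those of $u$. Its probability for $W_L$ is bounded below for large $L$, and on it $u\cdot W_L\ge(A+1)|u|$. ∎

By tightness, it suffices to prove a posterior approximation along deterministic sequences of data sets for which $W_L$ converges. Along such sequences, Lemma 1, $(A_2)$ and dominated convergence turn pointwise convergence of the local likelihood into total variation convergence of the posterior.

## Critical Point: Influence of the Boundary

In this section and the next, $\alpha=0$ and $|\beta-\beta_c|\le c/L$.

Write $U_R(i)=D\cap B_R(i)$, and call its vertices at distance $R$ from $i$ the *rim*. Locate each edge $e$ at one of its endpoints. Let $d_e\ge1$ be the distance from that endpoint to $\mathbb Z^2\setminus D$, and put
$$\delta_e(R)=R^{-1}+d_e^{\tau-1}R^{-\tau}.$$
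On the torus, take $U_R=B_R$ and $d_e=\infty$.

**Lemma 2.** For $R\le L/3$, the mean $E[x_e|\xi]$ varies by at most $C\delta_e(R)$ as the spins $\xi$ on the rim of $U_R=U_R(e)$ vary.

*Proof.* We may assume that $R$ is large. We first compare plus and free conditions on the rim:
$$E^+_{U_R}x_e-E^{\rm free}_{U_R}x_e\le C\delta_e(R). \tag{2}$$
For $d_e>R/4$, this follows from (F1) and monotonicity. Otherwise put $b=\max(d_e-1,1)$. Under $\phi^1_{U_R}$, let $A$ be the event that the cluster of the rim reaches $U_b$. It depends only on edges outside $U_b$, and it has probability at most $C(d_e/R)^\tau$.

Off $A$, condition on that cluster. The remaining edges have a free law on a subgraph, so $e$ is open with probability at most $\phi^0_{U_R}(\omega_e)$. On $A$, condition on the edges outside $U_b$. By (F1), or trivially if $d_e=1$, that probability is at most $\phi^0_{U_R}(\omega_e)+C/d_e$. This proves (2).

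Put $r=\lfloor R/2\rfloor$. It now suffices to prove, for every $\xi$,
$$0\le E^+_{U_r}x_e-E[x_e|\xi]\le C\delta_e(R). \tag{3}$$
For constant $\xi$ this follows from (2) and Griffiths' inequality. Otherwise contract the plus sites of the rim to one vertex and the minus sites to another. Consider the Edwards-Sokal measure on the contracted graph.

Let $H$ be the event that these two vertices receive spins $+1$ and $-1$ respectively. Let $H'\supset H$ be the event that they are not joined by open edges outside $U_r$. If $H'$ holds and the rim is not connected to $U_r$, the two vertices lie in different clusters. Both conditions are decreasing, so FKG and (F1) give
$$P(H)\ge cP(H').$$

Put $Y=E^+_{U_r}x_e-E[x_e|\text{spins on the rim of }U_r]$. Griffiths' inequality gives $Y\ge0$. Given the edges outside $U_r$, the spins of $U_r$ form a zero-field ferromagnet with some rim sites identified. Hence
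$$E[Y|H']\le E^+_{U_r}x_e-E^{\rm free}_{U_r}x_e.$$
The middle term of (3) equals $E[Y|H]$, which is at most $CE[Y|H']$. Now apply (2). ∎

## Critical Point: Covariance Bounds

Duminil-Copin and Manolescu (2022) bound edge covariances in the bulk by products of boundary influences. Lemma 2 lets us do this up to a free boundary.

**Lemma 3.** For a set $F$ of edges of $D$ or of the torus, the sum $S_F=\sum_{e\in F}x_e$ satisfies
$$\operatorname{Var}S_F\le C(|F|\log L+L^2).$$
On $D$, we also have $EM^2\le CL^{15/4}$ and $|\operatorname{Cov}(M^2,S)|\le CL^{19/4}$.

*Proof.* Let $\rho$ denote one plus distance. Surround two edges $e,f$ by disjoint boxes whose radii are a third of their distance, rounded down. Given all other spins, the interiors are independent. Lemma 2 gives
$$|\operatorname{Cov}(x_e,x_f)|\le C\delta_e(\rho_{ef})\delta_f(\rho_{ef}).$$
Since $\sum_{d\le R}d^{\tau-1}\le CR^\tau$, we have
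$$\sum_{f:\rho_{ef}<2R}\delta_f(R)\le CR,\qquad \sum_{e\in F}\delta_e(R)\le C(|F|/R+L). \tag{4}$$
Pairs with $R\le\rho_{ef}<2R$ therefore contribute at most $C(|F|+LR)$. Summing over dyadic $R\le L$ proves the variance bound.

By (F1), the mean of $x_i$ given the rim of $U_R(i)$ is at most $CR^{-1/8}$ in absolute value. The same conditioning gives $Ex_ix_j\le C\rho_{ij}^{-1/4}$, which bounds $EM^2$.

Finally, surround each of $i,j,e$ by a box whose radius is a third of its distance to the other two. Use trivial bounds when a radius is small. This gives
$$|\operatorname{Cov}(x_ix_j,x_e)|\le C\big(\rho_{ij}^{-1/4}+\rho_{ie}^{-1/4}+\rho_{je}^{-1/4}\big)\big(\delta_e(\rho_{ie})+\delta_e(\rho_{je})\big).$$
In each term the exponents of the distances total at most $5/4<2$. The sum over $i,j$ is therefore at most $CL^{15/4}\delta_e(L)$. Sum over $e$ using (4). ∎

## Posterior at the Critical Point

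Define the local parameters and statistics
$$a=L^{15/8}\alpha,\quad b=s_L(\beta-\beta_c),\qquad X_L=L^{-15/8}M,\quad Y_L=(S-ES)/s_L.$$

**Theorem 1.** Assume $(A_1)$ and $(A_2)$ with $\beta^*=\beta_c$. Then $(X_L,Y_L)\Rightarrow(\Phi,Z)$, where $Z\sim N(0,1)$ is independent of $\Phi$. Moreover:

(i) The total variation distance between the posterior of $(a,b)$ and the law with density proportional to
$$\exp\{aX_L-K(a)\}\,\exp\{-(b-Y_L)^2/2\}$$
tends to zero in probability.

(ii) The MLE satisfies
$$\big(L^{15/8}\hat\alpha,\ s_L(\hat\beta-\beta_c)\big)\Rightarrow\big((K')^{-1}(\Phi),\,Z\big).$$

(iii) The limiting posterior of $a$ and the limit law of $L^{15/8}\hat\alpha$ both have tails of the form $\exp\{-(c+o(1))|a|^{16/15}\}$, each with its own $c>0$. Neither is Gaussian.

*Proof.* **Step 1: the law of $Y_L$.** Fix a small $\epsilon>0$ and let $F=\{e:d_e>\epsilon L\}$. By Lemma 3, on both $D$ and the torus,
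$$\operatorname{Var}(S-S_F)\le C(\epsilon+o(1))s_L^2.$$
Couple the two random-cluster measures monotonically. By (F1), their numbers of open edges in $F$ differ by $O(L/\epsilon)$ in mean.

Given the spins, each of these numbers is binomial with mean $p(|F|+S_F)/2$ and variance at most $|F|$. So the two centered versions of $S_F$ can be coupled to differ by $O(L/\epsilon)=o(s_L)$ in mean. Apply (F2) and let $\epsilon\to0$. We obtain $Y_L\Rightarrow N(0,1)$.

**Step 2: its Laplace transform.** The second derivative of $b\mapsto\log Ee^{bY_L}$ is $s_L^{-2}\operatorname{Var}_{\beta_c+b/s_L}S$. By Lemma 3 it is uniformly bounded for $b$ in any bounded set. Thus $Ee^{2bY_L}$ is bounded, and uniform integrability gives $Ee^{bY_L}\to e^{b^2/2}$.

**Step 3: stability of the magnetization.** Fix $(a,b)$ and the corresponding $(\alpha,\beta)$. Summing over clusters $\mathcal C$, put
$$A=\sum_{\mathcal C}\log\cosh(\alpha|\mathcal C|),\qquad B=\tfrac12\alpha^2\sum_{\mathcal C}|\mathcal C|^2.$$
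In zero field, $E_\beta e^{\alpha M}=\phi_\beta(e^A)$ and $\frac12\alpha^2E_\beta M^2=\phi_\beta(B)$.

The functions $\log\cosh t$ and $t^2/2-\log\cosh t$ are even and convex and vanish at zero. They are therefore superadditive on $[0,\infty)$. Hence both $A$ and $B-A$ increase when an edge is opened. In a monotone coupling of $\phi_\beta$ and $\phi_{\beta_c}$, Lemma 3 gives
$$E|A_\beta-A_{\beta_c}|\le\tfrac12\alpha^2|E_\beta M^2-E_{\beta_c}M^2|\le Ca^2|b|L/s_L\to0.$$
By Jensen's inequality and GHS,
$$\phi_\beta(e^{2A})\le E_\beta e^{2\alpha M}\le\exp(2\alpha^2E_\beta M^2),$$
which is bounded. The same holds at $\beta_c$. Uniform integrability and (F3) now give $E_\beta e^{aX_L}\to e^{K(a)}$.

**Step 4: conclusion.** We have
$$Ee^{aX_L+bY_L}=Ee^{bY_L}\cdot E_{\beta_c+b/s_L}e^{aX_L}\to e^{K(a)+b^2/2}.$$
This proves the joint convergence. With $W_L=(X_L,Y_L)$ and $u=(a,b)$, the likelihood ratio against $\theta^*$ is exactly $e^{u\cdot W_L-K_L(u)}$. Lemma 1 gives (i).

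The convex functions $K_L$ converge locally uniformly to a strictly convex, superlinear limit. The maximizers of the likelihood therefore converge, which gives (ii).

The posterior tail in (iii) follows from (F3). Convexity and (F3) also give $K'(t)\sim\frac{16}{15}c_2t^{1/15}$. Inserting this in $P(\Phi>K'(t))$ gives the tail for the MLE. ∎

## Coexistence: Structure of a Phase

From now on $\beta^*>\beta_c$. We write $\varepsilon(R)$ for any bound of the form $Ce^{-c\sqrt R}$.

Sample $\phi^0_D$ and attach independent fair signs to the vertices. Give spin $+1$ to the cluster of largest diameter, breaking ties by a fixed rule. Give every other cluster the sign of its lexicographically first vertex. Call the resulting configuration $y$. The data have the law of $y$ multiplied by an independent fair sign.

The same construction in the whole plane, with $+1$ on the infinite cluster, gives the plus state $y^+$. Put $m^*=Ey_0^+>0$, and let $d_i$ be the distance from $i$ to $\mathbb Z^2\setminus D$.

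**Lemma 4.**

(a) Translates of fixed local functions of $y$, or of $y^+$, have covariance at most $\varepsilon(R)$ in absolute value at distance $R$.

(b) There is a coupling with $P(y_i\ne y_i^+)\le\varepsilon(d_i)$ for all $i$.

(c) For $0\le t\le L^{1/12}$, $P(|T(y)-ET(y)|\ge tL)\le Ce^{-ct^2}$.

The constants are locally uniform in $\beta^*>\beta_c$.

Estimates of this kind are known; see Alexander (2004) and Couronné and Messikh (2004). We derive the form needed here from (F4).

*Proof.* A *dual path* will mean a path of bounded faces that crosses only closed edges.

**Dual paths are short.** We claim that, under the free measure on any rectangle, a given face has a dual path to distance $R$ with probability at most $\varepsilon(R)$.

Up to rotation, such a path crosses from top to bottom a subrectangle with $R$ rows and at most $2R+1$ columns. Cut this into order $\sqrt R$ disjoint strips, each of height of order $\sqrt R$. The measure dominates the product of the free measures on the strips.

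For a face $z$ in the middle row of a strip, let $t_z$ be its distance to the outside of the strip. Consider the increasing event that $z$ has no dual path to distance $\max(1,t_z/2)$. By finite energy and (F4) for the dual model, its probability is at least $\max(c,1-Ce^{-ct_z})$.

The sum $\sum_ze^{-ct_z}$ is bounded. By FKG, all these events hold together with probability at least $c$, and then the strip has no dual crossing. Multiplying over the strips proves the claim.

**Mixing.** We claim that, for $R\le L/3$,
$$\text{changing the rim condition of }U_R\text{ changes the law on }U_{R/2}\text{ by at most }\varepsilon(R). \tag{5}$$
The rim is connected, so wiring it amounts to opening its edges. Under $\phi^0_{U_R}$, reveal the rim edges and the edges of all faces reached by dual paths entering across the rim. These faces avoid $U_{R/2}$ except with probability $\varepsilon(R)$.

The unrevealed dual edges have the free dual law on a subgraph of the dual of the wired graph. Hence the unrevealed primal edges dominate $\phi^1_{U_R}$. Thus $\phi^1_{U_R}(\omega_e)-\phi^0_{U_R}(\omega_e)\le\varepsilon(R)$ for $e$ in $U_{R/2}$. Summing over $e$ in a monotone coupling proves (5).

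**Localization.** Define $y_i^R=1$ if the cluster of $i$ reaches distance $R$ from $i$. Otherwise let $y_i^R$ be the sign of that cluster's first vertex. This variable is determined inside $U_R(i)$.

Suppose that the cluster of $i$ has diameter $r$ and is not the selected largest cluster. A minimal cut among its boundary edges separates the two clusters. Both sides of the cut have diameter at least $r$. So the cut yields a dual path of diameter at least $r-1$, lying within distance $r+1$ of $i$.

Also, the largest cluster has diameter $L-1$ unless a dual path crosses $D$. Summing over $r\ge R$ gives
$$P(y_i\ne y_i^R)\le\varepsilon(R)\qquad(R\le L/3).$$
The corresponding bound for $y^+$ follows directly from (F4).

**Conclusion.** Localization and (5) give (a). They also give (b), on using a monotone coupling of the edges and common signs.

For (c), take $R=\lfloor L^{1/3}\rfloor$ and replace $y$ by $y^R$. Split $D$ into squares of side $R$. Group these into boundedly many classes, so that squares in one class are at least $20R$ apart. By (5), the contributions of the squares in one class can be coupled to independent variables.

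These replacements fail with probability at most $CL^2\varepsilon(R)\le Ce^{-cL^{1/6}}$ and change the mean by $o(1)$. Each square's contribution is bounded by $CR^2$ and, by (a), has variance at most $CR^2$. Bernstein's inequality gives (c), because $R^2t\le L$. ∎

*Alexander, K.S. (2004). Ann. Probab., 32. Couronné, O. and Messikh, R.J. (2004). Stochastic Process. Appl., 113.*

## Coexistence: Block Decomposition

Put
$$\mu_L=E(|M|,S),\qquad \Sigma=\lim n^{-1}\operatorname{Cov}T(y^+).$$
The limit exists by Lemma 4(a). Parts (b) and (c) give $EM(y)=nm^*+O(L)$ and $P(M(y)\le0)\le Ce^{-cL^{1/6}}$. Hence $\mu_L=ET(y)+o(1)$.

Fill the region $\{d_i\ge\log^3L\}$ with $\ell\times\ell$ blocks $B$, separated by single rows and columns. Let $\mathcal G$ be generated by the spins outside the blocks. Under any of the Gibbs measures considered, the blocks are independent given $\mathcal G$. Using the conditional laws at $\theta^*$, define the local functions
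$$Z_B=T-E[T|\text{spins outside }B],\qquad V_B=\operatorname{Cov}(T|\text{spins outside }B).$$

**Lemma 5.** The matrix $\Sigma$ is positive definite. If $\ell\to\infty$ slowly enough, then in probability
$$\frac1L\Big(T(y)-\mu_L-\sum_BZ_B(y)\Big)\to0,\qquad \frac1n\sum_BV_B(y)\to\Sigma.$$
Moreover, $(T(y)-\mu_L)/L\Rightarrow N(0,\Sigma)$.

Central limit theorems for the infinite-volume plus state go back to Martin-Löf (1973) and Newman (1980). We need the decomposition in order to treat the Gibbs sampler.

*Proof.* By Lemma 4(a), the boundary layer of width $\log^3L$ contributes variance $o(n)$. By Lemma 4(b), $y$ and $y^+$ agree beyond this layer, and on its inner edge, except with probability $o(L^{-10})$. It therefore suffices to treat $y^+$, centered at its own mean.

For this field,
$$T-ET-\sum_BZ_B=E[T|\mathcal G]-ET,$$
and this vector has covariance $\operatorname{Cov}T-\sum_BEV_B$.

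Within a block, $M$ and $S+4M$ are sums of the increasing functions $x_i$ and $(1+x_i)(1+x_j)$, up to terms fixed by the exterior. By FKG, the conditional covariances of these summands are nonnegative. The plus state is tail trivial. So for two summands at a fixed offset, the expected conditional covariance tends to the unconditional one as their distance from the edge of the block grows.

By Fatou's lemma, the blocks asymptotically account for the whole variance of $M$ and of $S+4M$. Thus $\operatorname{Cov}(E[T|\mathcal G])=o(n)$ and $n^{-1}\sum_BEV_B\to\Sigma$. For fixed $\ell$, Lemma 4(a) gives $n^{-1}\sum_B(V_B-EV_B)\to0$ in probability. This persists if $\ell$ grows slowly.

Since $|Z_B|\le C\ell^2$, Taylor expansion gives, for fixed $z\in\mathbb C^2$,
$$E\Big[e^{z\cdot\sum_BZ_B/L}\,\Big|\,\mathcal G\Big]=\exp\Big\{\frac1{2n}\sum_Bz^\top V_Bz+O(\ell^4/L)\Big\}. \tag{6}$$
Imaginary $z$ gives the central limit theorem.

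Finally, taking $\ell=1$ shows that $\Sigma\ge\frac14EV_{\{0\}}$. The matrix $V_{\{0\}}$ is a positive multiple of $(1,s)^\top(1,s)$, where $s$ is the sum of the four neighbors of $0$. Since $s$ is not constant, $\Sigma$ is positive definite. ∎

*Martin-Löf, A. (1973). Comm. Math. Phys., 32. Newman, C.M. (1980). Comm. Math. Phys., 74.*

## Posterior on the Coexistence Line

Now use the local parameter and statistic
$$u=(a,b)=L(\sigma\alpha,\ \beta-\beta^*),\qquad W_L=\big((|M|,S)-\mu_L\big)/L.$$
Let $\Pi_x$ be the posterior of $u$. Let $\Gamma_x=N(\Sigma^{-1}W_L,\Sigma^{-1})$, and let $\Gamma_x^+$ be $\Gamma_x$ conditioned on $a>0$.

**Theorem 2.** Assume $(A_1)$ and $(A_2)$ with $\beta^*>\beta_c$. Then $W_L\Rightarrow N(0,\Sigma)$, and:

(i) $\|\Pi_x-\Gamma_x^+\|\to0$ in probability.

(ii) An equal-tailed credible interval for $\alpha$, of any fixed level below one, contains the true value with probability tending to zero.

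(iii) $\|\Pi_x-\Gamma_x\|$ converges in law to the uniform distribution on $(0,1)$.

*Proof.* Lemma 5 gives the limit of $W_L$. We next bound its Laplace transform on the half-plane $a\ge0$.

By Lemma 4(a), $\chi=\sum_j\operatorname{Cov}(y_0^+,y_j^+)$ is finite. By GHS, the mean spin in a box with plus boundary is concave in $\alpha\ge0$, and its derivative at zero is at most $\chi$. So the infinite-volume magnetization at $(\alpha,\beta^*)$ is at most $m^*+\chi\alpha$. By Griffiths' inequality, this also bounds each mean spin in $D$. Integrating over the field gives
$$Ee^{\alpha|M|}\le2Ee^{\alpha M}\le2\exp\{n(m^*\alpha+\chi\alpha^2/2)\}\qquad(\alpha\ge0).$$

For small $h$, Lemma 4(b) and the analyticity in (F4) give $|E_{\beta^*+h}S-ES|\le C(n|h|+L)$. Integrating gives
$$\log Ee^{h(S-ES)}\le C(nh^2+L|h|).$$
Recall that $E|M|=nm^*+O(L)$. By Cauchy-Schwarz, $Ee^{u\cdot W_L}$ is bounded for each $u$ with $a\ge0$. By uniform integrability it tends to $e^{u^\top\Sigma u/2}$.

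For $a>0$, spin-flip symmetry gives the exact likelihood ratio
$$\frac{f(x|\theta)}{f(x|\theta^*)}=\frac{2e^{u\cdot W_L(x)}}{E\big[e^{u\cdot W_L}(1+e^{-2a|M|/L})\big]}. \tag{7}$$
Since $|M|/L\to\infty$ in probability, the denominator tends to $e^{u^\top\Sigma u/2}$.

For $a<0$, the likelihood ratio equals its value at $(|a|,b)$ times $e^{-2|a||M(x)|/L}$. This tends to zero along data with bounded $W_L$. Lemma 1 dominates the ratio on both half-planes, and (i) follows.

By (i), the posterior probability of $\{\sigma\alpha\le0\}$ tends to zero. This gives (ii).

Finally, $\|\Gamma_x-\Gamma_x^+\|=\Gamma_x(a\le0)$. This is the standard normal distribution function evaluated at
$$-(\Sigma^{-1}W_L)_1\big/\sqrt{(\Sigma^{-1})_{11}},$$
which is asymptotically standard normal. This gives (iii). ∎

## AMCMH: Auxiliary Samples within a Phase

For a configuration $z$, put $\Delta(z)=(T(z)-\mu_L)/L$, with the signed magnetization. Let $\Omega=\{|\Delta|\le L^{1/12}\}$.

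For $u\in\mathbb R^2$, let $P_u$ be the model at $\theta^*+u/L$, and let $Q_u=P_u(\cdot|\Omega)$. Let $G_u$ be the kernel of $k$ sweeps at this parameter. When $a<0$, the law $Q_u$ describes the phase opposed by the field.

**Lemma 6.** Assume $(A_1)$ with $\beta^*>\beta_c$, and $(A_3)$. Then $Q_0$ is within $o(1)$ in total variation of the law of $y$, and of the law of $x$ given $\sigma=1$. For every $u\in\mathbb R^2$:

(a) $Q_u$ and $Q_0$ are mutually contiguous.

(b) $\|Q_uG_u-Q_u\|\to0$.

(c) For each $v\in\mathbb R^2$, $G_ue^{iv\cdot\Delta}\to\gamma:=\exp(iv^\top\Sigma u-v^\top\Sigma v/2)$ in $Q_u$-probability.

The use of a small Dirichlet form in place of mixing is in the spirit of Liu et al. (2024). Gheissari and Sinclair (2022) study mixing within an Ising phase.

*Proof.* The first assertion follows from Lemma 4(c) and the bound on $P(M(y)\le0)$. These also give $Q_0(|\Delta|\ge t)\le Ce^{-ct^2}$ for all $t$. With Lemma 5, we obtain
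$$dQ_u/dQ_0=\exp\{u\cdot\Delta-u^\top\Sigma u/2+o(1)\}. \tag{8}$$
Le Cam's first lemma gives (a).

The sampler that refuses moves out of $\Omega$ preserves $Q_u$. Started from $Q_u$, it differs from the ordinary sampler within $k$ sweeps with probability at most
$$kn\,Q_u(|\Delta|>L^{1/12}-1)\le C_u\,kn\,e^{-cL^{1/6}}\to0.$$
This proves (b).

For (c), put $h=1_\Omega(e^{iv\cdot\Delta}-\gamma)$. The variable $\Delta-\sum_BZ_B/L$ is $\mathcal G$-measurable. Apply Lemma 5, part (a), and (6) at $z=u+iv$ and $z=u$. They show that the $P_u$-conditional law of $\Delta$ given $\mathcal G$ tends to $N(\Sigma u,\Sigma)$ in $Q_u$-probability. Thus $E_u[h|\mathcal G]\to0$ in $Q_u$-probability.

Since $h$ is bounded and vanishes off $\Omega$, the norms in $L^2(P_u)$ satisfy
$$\|h\|_2^2\le4P_u(\Omega),\qquad \|E_u[h|\mathcal G]\|_2^2=\langle h,E_u[h|\mathcal G]\rangle=o(P_u(\Omega)).$$

Put $F=G_u^2h$, and let $\operatorname{Var}_i$ denote variance given all spins but $i$. A single Gibbs update is an average of orthogonal projections. The spectral theorem therefore gives
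$$\sum_iE_u\operatorname{Var}_iF\le n\sup_{0\le\lambda\le1}(1-\lambda)\lambda^{4kn}\,\|h\|_2^2\le\|h\|_2^2/k.$$
Each block satisfies a single-site Poincaré inequality with a constant $C_\ell$, uniformly over its boundary spins and over $\theta$ near $\theta^*$. The Efron-Stein inequality, applied given $\mathcal G$, yields
$$\|F-E_u[F|\mathcal G]\|_2^2\le C_\ell\|h\|_2^2/k.$$

Let $\ell\to\infty$ so slowly that Lemma 5 holds and $C_\ell/k\to0$. Then
$$\|G_uh\|_2^2=\langle h,F\rangle\le\|E_u[h|\mathcal G]\|_2\|h\|_2+(C_\ell/k)^{1/2}\|h\|_2^2=o(P_u(\Omega)).$$
So $G_uh\to0$ in $L^2(Q_u)$. By (b), $G_u1_{\Omega^c}\to0$ in $Q_u$-probability, and (c) follows. ∎

*Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D.X. (2024). Locally stationary distributions. arXiv:2405.20849. Gheissari, R. and Sinclair, A. (2022). Low-temperature Ising dynamics with random initializations. Proc. STOC.*

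## Convergence of AMCMH on the Coexistence Line

Let $\nu_{x,J}$ be the law of the $J$th iterate given the data, in the local coordinates $u$. Let $\nu^+_{x,J}$ be the same law for the sign-restricted algorithm. Write
$$\operatorname{Lim}=\limsup_{J\to\infty}\ \limsup_{m,m_0\to\infty}\ \limsup_{L\to\infty}.$$

**Theorem 3.** Assume $(A_1)$–$(A_3)$ with $\beta^*>\beta_c$.

(i) $\operatorname{Lim}E\|\nu_{x,J}-\Gamma_x\|=0$. Consequently, in this iterated limit, the error $\|\nu_{x,J}-\Pi_x\|$ of AMCMH is uniformly distributed on $(0,1)$.

(ii) $\operatorname{Lim}E\|\nu^+_{x,J}-\Pi_x\|=0$.

*Proof.* Condition on $\sigma=1$; the other case is its reflection. Fix $J,m,m_0$. For the proof, generate a batch at every proposal and discard it if the proposal is rejected.

**Step 1: the batches are asymptotically Gaussian.** Let $\lambda$ be the standard normal law on $\mathbb R^2$. Call a sequence of pairs $(U,Y)$, consisting of a local parameter and a configuration, *warm* if its law is contiguous to $\lambda(du)Q_0(dy)$. By (8) and Le Cam's lemma, this is equivalent to contiguity to $\lambda(du)Q_u(dy)$. Three operations produce warm pairs.

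- Suppose that $U$ is tight, the law of $Y$ is contiguous to $Q_0$, and $\zeta$ is a fresh normal vector. Then $(U+\zeta,Y)$ is warm, because $U+\zeta$ is tight and has bounded conditional density given $Y$. This remains true if its first coordinate is replaced by its absolute value.
- Any selection from a fixed number of warm pairs is warm, by the union bound.
- If $(U,Y)$ is warm and $Y'\sim G_U(Y,\cdot)$, then $(U,Y')$ is warm. This follows by integrating Lemma 6(b) over $\lambda$.

In the last case, integrate Lemma 6(c) over $\lambda$ and use contiguity. The conditional characteristic function of $\Delta(Y')-\Sigma U$, given the past, then tends in probability to that of $N(0,\Sigma)$.

By induction, every auxiliary sample is generated from a warm pair. So for each of the $J+1$ batches $y_1,\dots,y_m$, with local parameter $U$, the vectors $\Delta(y_j)-\Sigma U$ converge jointly to independent $N(0,\Sigma)$ vectors.

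**Step 2: the acceptance ratio.** Let $U_t$ and $U'$ be the current and proposed local parameters. All local parameters are bounded by
$$\rho=|U_0|+\sum_{t=1}^J|\zeta_t|,$$
which is tight uniformly in $m$ and $m_0$.

The ratio $\tilde r$ is the product of the prior ratio, the factor $e^{(U'-U_t)\cdot\Delta(x)}$, and an average over batches of
$$\frac1{m_0}\sum_{j\le m_0}e^{(U_t-U')\cdot\Delta(z_j)}. \tag{9}$$
For a batch at $U$, the resampling mean of (9) is
$$\frac{\sum_{j\le m}e^{(U_t-U)\cdot\Delta(y_j)}}{\sum_{j\le m}e^{(U'-U)\cdot\Delta(y_j)}}.$$

Let $L\to\infty$ and then $m\to\infty$. By Step 1 and the uniform law of large numbers on compact sets of exponents, this mean differs from
$$\exp\{(U_t^\top\Sigma U_t-U'^\top\Sigma U')/2\}$$
by a term tending to zero in probability. The same argument with exponent $2U_t-U'-U$ shows that the resampling variance is $O_P(1/m_0)$.

These estimates hold for all batches at once, so $\eta$ plays no role. The prior ratio tends to one. Hence $\tilde r$ approaches the Metropolis ratio for $\Gamma_x$.

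**Step 3: coupling.** Run random walk Metropolis for $\Gamma_x$ with the same initial value, increments and uniform variables. By Step 2, the two paths agree for $J$ steps with probability tending to one. In the same way, the sign-restricted path agrees with random walk Metropolis for $\Gamma_x^+$.

Both comparison chains are ergodic. Their total variation distances from their targets decrease in $J$, and are continuous in $W_L$ and $L(\tilde\theta-\theta^*)$. By Dini's theorem, the convergence is uniform when these two tight variables lie in a compact set.

This proves the first claim of (i), and shows that $\operatorname{Lim}E\|\nu^+_{x,J}-\Gamma_x^+\|=0$. The remaining claims follow from Theorem 2. ∎

## Discussion

- The approximations also hold near the half-line. The likelihood ratios in Theorem 1 and in (7) are bounded in $L^2$. So the total variation approximations persist for true parameters $(aL^{-15/8},\beta_c+b/s_L)$ in Theorem 1, and $(a/L,\beta^*+b/L)$ in Theorems 2 and 3. The statements on zero coverage and uniform error concern the line itself.

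- Theorem 3 does not contradict an ergodic theorem for fixed $L$ with equilibrium auxiliary samples. It shows that importance resampling need not supply such samples, even when $\theta$ moves by only $O(1/L)$ per step. Crossing $\alpha=0$ changes the equilibrium phase, and the auxiliary chain stays in the old one.

- The repair uses the spin-flip symmetry, which locates the coexistence line exactly. In a model without this symmetry, the line would have to be estimated.

- The results are for planar squares and carry no rates of convergence. Theorem 3 takes $L\to\infty$ before the run length, and it makes no claim about the sampler at the critical point.
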